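\documentclass[11pt]{article}
\usepackage{amsmath, amsfonts, amsthm, amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\mf}{\mathcal{F}}
\newcommand{\ml}{\mathcal{L}}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\tv}{\mathrm{TV}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{An isoperimetric form of the Sudakov-Fernique inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the expected maximum of a gaussian vector, less the contribution of its means, is the least weighted perimeter of a partition of Gauss space with cell measures given by the law of the maximizing index. This solves the gaussian multi-bubble problem, for any number of cells, whenever the surface tensions are the mutual distances of points in the ambient Euclidean space. The case of equal tensions is the theorem of Milman and Neeman. More generally, among all maps that carry the gaussian measure to a given law with finite second moment, the Brenier map has the least total variation in the trace norm. The lower bounds also hold on closed weighted manifolds with Bakry-\'Emery curvature at least $1$.
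\end{abstract}

\section{Statement of the results}
Once the means of a gaussian vector $X=(X_1,\ldots,X_n)$ are fixed, its expected maximum depends only on the distances
\[
d^X_{ij}=\sqrt{\mathrm{Var}(X_i-X_j)}.
\]
The basic facts about this dependence are the following.

\begin{thm}\label{sf}
Suppose that $X$ and $Y$ are gaussian vectors in $\rr^n$ with the same mean. If $d^X_{ij}\le d^Y_{ij}$ for all $i,j$, then $\ee\max_i X_i\le \ee\max_i Y_i$. In general, the two sides differ by at most $\sqrt{\delta\log n}$, where $\delta=\max_{i,j}|(d^X_{ij})^2-(d^Y_{ij})^2|$.
\end{thm}

The first assertion is the inequality of Sudakov \cite{sudakov} and Fernique \cite{fernique75}, with means as in Vitale \cite{vitale}. The second is due to Chatterjee \cite{chatterjee}. We will show that behind the monotonicity lies an exact formula, a minimum of linear functions of the distances with nonnegative coefficients. The minimum is taken in an isoperimetric problem.

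Let $\gamma_N$ be the standard gaussian measure on $\rr^N$, and let $\varphi_N$ be its density. By a \emph{partition} we mean a family $\Omega=(\Omega_1,\ldots,\Omega_n)$ of disjoint sets of locally finite perimeter that cover the space up to a null set. The gaussian area of the interface between two cells is
\[
A_{ij}(\Omega)=\int_{\partial^*\Omega_i\cap\partial^*\Omega_j}\varphi_N\,d\mathcal{H}^{N-1},
\]
where $\partial^*$ denotes the reduced boundary. Given \emph{surface tensions} $d_{ij}$, the multi-bubble problem is to minimize $\sum_{i<j}d_{ij}A_{ij}(\Omega)$ when the measures of the cells are prescribed.

Distinct points $v_1,\ldots,v_n\in\rr^k$ and a vector $m\in\rr^n$ define the \emph{power partition} $\Omega^{v,m}$ of $\rr^k$, whose cells are the convex polyhedra
\[
\Omega_i^{v,m}=\{x:\ m_i+v_i\cdot x>m_j+v_j\cdot x\ \text{ for all } j\ne i\}.
\]
Any positive cell measures with sum $1$ can be obtained by a suitable choice of $m$.

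\begin{thm}\label{bubble}
Let $v_1,\ldots,v_n$ be distinct points of $\rr^k$, and let $d_{ij}=|v_i-v_j|$. Let $\mu$ be a probability vector with positive entries, and take any $m$ such that $\gamma_k(\Omega_i^{v,m})=\mu_i$ for all $i$. Put $X_i=m_i+v_i\cdot G$, where $G$ has law $\gamma_k$. Then for every $N$, and every partition $\Omega$ of $\rr^N$ with $\gamma_N(\Omega_i)=\mu_i$ for all $i$,
\begin{equation}\label{iso}
\sum_{i<j}d_{ij}A_{ij}(\Omega)\ \ge\ \sum_{i<j}d_{ij}A_{ij}(\Omega^{v,m})\ =\ \ee\max_i X_i-\sum_i\mu_im_i.
\end{equation}
If the $v_i$ are affinely independent, then equality holds if and only if $\Omega=\Omega^{v',m}$ up to null sets, for some $v_1',\ldots,v_n'\in\rr^N$ with $|v_i'-v_j'|=d_{ij}$.
\end{thm}

For $n=2$ this is the gaussian isoperimetric inequality of Sudakov \& Tsirelson \cite{st} and Borell \cite{borell}. When the $v_i$ are the vertices of a regular simplex, it is the gaussian multi-bubble conjecture, proved by Milman \& Neeman \cite{mn} by means of the regularity theory and the second variation of minimizing clusters. Unequal tensions are the usual model for immiscible fluids. For Lebesgue measure, Lawlor \cite{lawlor} solved that problem for two enclosed volumes. As far as we know, the gaussian problem with unequal tensions was open for every $n\ge3$.

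Any three positive tensions that obey the triangle inequality are distances in the plane, so Theorem \ref{bubble} covers all of them when $n=3$ and $N\ge 2$. The number of cells is also not limited by the dimension. For instance, every planar power partition, however many cells it has, is a global minimizer for its own tensions. On the other hand, we do not identify the minimizers when the tensions cannot be realized as distances in $\rr^N$, as happens for equal tensions with $n>N+1$. We prove uniqueness only in the affinely independent case.

Read from right to left, \eqref{iso} is a comparison inequality.

\begin{cor}\label{comp}
Let $X$, $X'$ and $Y$ be gaussian vectors in $\rr^n$, each with positive distances between distinct indices. Let $\mu$ be the law of the index at which $X$ attains its maximum.
\begin{enumerate}
\item[\textup{(a)}] There are numbers $A_{ij}\ge0$, depending only on $\mu$ and the covariance of $Y$, such that if $\ee X=\ee Y$, then
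\[
\ee\max_iX_i-\ee\max_iY_i\le\sum_{i<j}A_{ij}\,(d^X_{ij}-d^Y_{ij}).
\]
\item[\textup{(b)}] Suppose that the three vectors are centered, and that the maximizing index of $X'$ also has law $\mu$. If $d^X_{ij}+d^{X'}_{ij}\le d^Y_{ij}$ for all $i,j$, then
\[
\ee\max_iX_i+\ee\max_iX_i'\le\ee\max_iY_i.
\]
\end{enumerate}
\end{cor}

Part (a) needs the Sudakov-Fernique hypothesis only on average. The assumption on the maximizing indices in (b) holds, for example, for stationary processes on a finite group.

Theorem \ref{bubble} is a special case of an inequality for vector-valued maps. If $\nu$ is a probability measure on $\rr^k$ with finite second moment, let
\[
\mf(\nu)=\sup\ \ee(U\cdot G),
\]
where the supremum is over all couplings of $U\sim\nu$ and $G\sim\gamma_k$. This functional goes back to Fernique \cite{fernique76}. It is central to recent work on majorizing measures \cite{liu, vh}, and is determined within a factor of $\pi/2$ by an estimation problem \cite{mmse}. We identify it exactly as an isoperimetric profile.

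From now on, $(M,\pi)$ denotes either $(\rr^N,\gamma_N)$, or a compact connected Riemannian manifold without boundary carrying a probability measure $\pi=e^{-W}\mathrm{vol}$, where $W$ is smooth and
\[
\mathrm{Ric}+\nabla^2W\ge\id.
\]
In the first case we write $e^{-W}=\varphi_N$. Let $\|\cdot\|_*$ be the trace norm, that is, the sum of the singular values. For a map $f:M\to\rr^k$ of locally bounded variation, put
\[
\tv(f)=\int_M\Bigl\|\frac{dDf}{d|Df|}\Bigr\|_*e^{-W}\,d|Df|.
\]
For smooth $f$, this is $\int\|\nabla f\|_*\,d\pi$.

\begin{thm}\label{main}
Let $f\in L^2(\pi;\rr^k)$ have locally bounded variation, and let $\nu$ be its law under $\pi$. Then
\[
\tv(f)\ge\mf(\nu).
\]
Equality holds if $(M,\pi)=(\rr^k,\gamma_k)$ and $f$ is the gradient of a convex function.
\end{thm}

By the theorem of Brenier \cite{brenier}, every $\nu$ with finite second moment is the image of $\gamma_k$ under such a gradient. So the bound is attained for every $\nu$, and replacing a map by its Brenier rearrangement never increases $\tv$. For $k=1$, this is the $L^1$ case of the gaussian P\'olya-Szeg\H{o} inequality of Ehrhard \cite{ehrhard}. Applied to maps with finitely many values, Theorem \ref{main} shows that \eqref{iso} holds for partitions of any $(M,\pi)$ as above, with areas weighted by $e^{-W}$. This extends the L\'evy-Gromov theorem of Bakry \& Ledoux \cite{bl} from two cells to any number. On manifolds, it appears to be new even for equal tensions.

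Theorem \ref{main} will follow from a monotonicity formula that requires no smoothness of $f$. Let $(\zeta_t)$ be the diffusion on $M$ with generator $\ml=\Delta-\nabla W\cdot\nabla$, and let $(P_t)$ be its semigroup. In Gauss space, this is the Ornstein-Uhlenbeck process.

\begin{thm}\label{mono}
Let $f\in L^2(\pi;\rr^k)$ have law $\nu$, and let $\nu_{t,x}$ be the law of $f(\zeta_t)$ given $\zeta_0=x$. Then
\[
R_f(t)=\frac{1}{\sqrt{1-e^{-2t}}}\int_M\mf(\nu_{t,x})\,d\pi(x)
\]
is nonincreasing on $(0,\infty)$, and tends to $\mf(\nu)$ as $t\to\infty$.
\end{thm}

The proof draws on several sources. We begin with the smoothed maximum and the interpolation formula of \cite{chatterjee}, and differentiate twice instead of once. This gives concavity in the covariance (Lemma \ref{concave}), which we use only as a tool. Chen, Ho \& Issa \cite[Section 5.2]{chi} proved such concavity for transitive systems, and in our version a prescribed marginal takes the place of transitivity. We derive it by H\"ormander's $L^2$ method for matrix weights, as developed by Raufi \cite{raufi} and Cordero-Erausquin \cite{ce}. The main step is to convert concavity into a sharp bound on the first moments of an arbitrary partition (Lemma \ref{moment}). With that bound, the semigroup argument of \cite{bl} works for any number of cells. The relation between the Hessian of the profile and the matrix of interface areas, which we use for uniqueness, appears in \cite{mn}. Tensions of the form $|v_i-v_j|$ come from the paired calibrations of Lawlor \& Morgan \cite{lm}. In our setting, calibration gives only $\tv(f)\ge\ee(G\cdot f(G))$, which is weaker than Theorem \ref{main}.

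\section{Proofs}
We start with some identities for the smoothed maximum. Fix $n\ge2$, and for $x\in\rr^n$ let
\[
\Lambda(x)=\log\sum_{i=1}^ne^{x_i},\qquad p=\nabla\Lambda,\qquad C=\nabla^2\Lambda.
\]
Let $H$ be the hyperplane of vectors whose coordinates sum to zero. The matrix $C$ annihilates the vector $(1,\ldots,1)$ and is positive definite on $H$. Inverses of such matrices are always taken on $H$.

For fixed $x$, let $I$ be a random index with law $p(x)$, let $\xi=e_I-p(x)$, and write $\langle\cdot\rangle$ for the average over $I$. The derivatives of $\Lambda$ are the cumulants of $e_I$, so
\begin{gather*}
C_{ab}=\langle\xi_a\xi_b\rangle,\qquad \partial_{abc}\Lambda=\langle\xi_a\xi_b\xi_c\rangle,\\
\partial_{abcd}\Lambda=\langle\xi_a\xi_b\xi_c\xi_d\rangle-C_{ab}C_{cd}-C_{ac}C_{bd}-C_{ad}C_{bc}.
\end{gather*}
For any vector $u$, we have $Cu=\langle u_I\,\xi\rangle$, and $u^TCu$ is the variance of $u_I$. Given an $n\times n$ matrix $K$ with symmetric part $K^s$, define
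\[
|K|_C^2=\tr(K^sCK^sC),\qquad (q_K)_i=(e_i-p)^TK(e_i-p).
\]
Since $\xi^TK\xi=(q_K)_I$, the formulas above give
\begin{align}
\sum_{a,b}K_{ab}\,\partial_{ab}\nabla\Lambda&=Cq_K,\label{third}\\
\sum_{a,b,c,d}K_{ab}K_{cd}\,\partial_{abcd}\Lambda&=q_K^TCq_K-2|K|_C^2.\label{fourth}
\end{align}

\begin{lmm}\label{horm}
Let $X$ be a nondegenerate gaussian vector in $\rr^n$, with any mean, and let $K$ be a symmetric matrix. Then there is $b\in\rr^n$ such that
\[
\ee\bigl[(Kp-b)^TC(Kp-b)\bigr]\le\frac12\,\ee|K|_C^2,
\]
where $p$ and $C$ are evaluated at $X$.
\end{lmm}

\noindent{\sc Proof.} Let $\varphi$ be the density of $X$ and $\Sigma$ its covariance. We work in the Hilbert space of maps $u:\rr^n\to H$ with inner product
\[
(u,g)=\int u^TCg\,\varphi\,dx.
\]
Define
\[
D_ag=(\varphi C)^{-1}\partial_a(\varphi Cg)=\partial_ag+\Gamma_ag,\qquad \Gamma_a=C^{-1}\partial_aC+(\partial_a\log\varphi)\id.
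\]
Then $(\partial_au,g)=-(u,D_ag)$ whenever $u$ and $g$ are smooth and one of them has compact support. Let $T=\sum_aD_a\partial_a$.

Take $g\in C_c^\infty(\rr^n;H)$, and let $J$ be the matrix with columns $J_a=\partial_ag$. Using $\partial_aD_c=D_c\partial_a+(\partial_a\Gamma_c)$ and integrating by parts twice, we get
\[
\|Tg\|^2=-\sum_{a,c}(J_a,\partial_aD_cJ_c)=\sum_{a,c}(\partial_cJ_a,\partial_aJ_c)-\sum_{a,c}\bigl(J_a,(\partial_a\Gamma_c)J_c\bigr).
\]
The first sum on the right is nonnegative, because $\partial_cJ_a=\partial_aJ_c$. For the second, note that
\[
-C\,\partial_a\Gamma_c=(\partial_aC)C^{-1}(\partial_cC)-\partial_{ac}C+(\Sigma^{-1})_{ac}C.
\]
Multiply by $J_a^T$ on the left and $J_c$ on the right, and sum over $a$ and $c$. By \eqref{third}, $\sum_c(\partial_cC)J_c=Cq_J$, so the first term contributes $q_J^TCq_J$. By \eqref{fourth}, the second contributes $2|J|_C^2-q_J^TCq_J$. The third contributes $\tr(\Sigma^{-1}J^TCJ)\ge0$. Therefore
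\begin{equation}\label{bochner}
\|Tg\|^2\ge2\,\ee|J|_C^2.
\end{equation}

Let $u(x)$ be the orthogonal projection of $Kp(x)-b$ on $H$, with $b$ chosen so that $u$ is orthogonal to all constant maps. The left side of the desired inequality is $\|u\|^2$. Since $\partial_ap=Ce_a$,
\[
(u,Tg)=-\sum_a(\partial_au,J_a)=-\ee\tr(CKCJ).
\]
As $CKC$ is symmetric, $|\tr(CKCJ)|\le|K|_C|J|_C$. So \eqref{bochner} and the Cauchy-Schwarz inequality give
\[
|(u,Tg)|\le\bigl(\tfrac12\,\ee|K|_C^2\bigr)^{1/2}\|Tg\|.
\]
The lemma follows if $u$ is a limit of maps of the form $Tg$. For this, it suffices to show that any $y$ orthogonal to all the $Tg$ is constant.

Such a $y$ solves $Ty=0$ in the sense of distributions. Since $T$ is the Laplacian plus first order terms with smooth coefficients, $y$ is smooth. For any real $\chi\in C_c^\infty(\rr^n)$,
\[
0=\sum_a\bigl(\partial_ay,\partial_a(\chi^2y)\bigr)=\sum_a\|\partial_a(\chi y)\|^2-\sum_a\|(\partial_a\chi)y\|^2.
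\]
Take $\chi=1$ on the ball of radius $r$, with $|\nabla\chi|\le1/r$. The last sum is at most $\|y\|^2/r^2$, and letting $r\to\infty$ shows that $\nabla y=0$. \hfill$\Box$

\medskip
Now let $w$ be a probability vector with positive entries, and let $X$ be a centered gaussian vector with positive definite covariance $\Sigma$. Define
\[
S(w,\Sigma)=\min_{h\in\rr^n}\bigl\{\ee\Lambda(X+h)-w\cdot h\bigr\}.
\]
The expression in braces does not change if the same number is added to each $h_i$. On $H$ it is strictly convex, and by Jensen's inequality it is at least $\max_ih_i-w\cdot h$, which tends to infinity with $|h|$. So there is a unique minimizer $h\in H$, characterized by $\ee\,p(X+h)=w$. With this $h$, put
\[
L=L(w,\Sigma)=\ee\,C(X+h).
\]

We will use the gaussian interpolation formula. If the mean and the covariance move along the line $(h+t\ell,\Sigma+tK)$, then differentiating the expectation of a smooth function with bounded derivatives amounts to applying
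\[
\mathcal{D}=\ell\cdot\nabla+\frac12\sum_{a,b}K_{ab}\,\partial_{ab}
\]
under the expectation. By the implicit function theorem, $S$ is smooth. Its gradient in $w$, along $H$, is $-h$, and
\begin{equation}\label{deriv}
\nabla_w^2S=-L^{-1},\qquad \frac{d}{dt}\Big|_{t=0}S(w,\Sigma+tK)=\frac12\tr(LK).
\end{equation}
Next, $\Lambda(x)-x\cdot p(x)$ is the entropy of $p(x)$, which lies in $[0,\log n]$. Together with gaussian integration by parts, this gives
\begin{equation}\label{upper}
S(w,\Sigma)-\log n\le\ee\bigl(X\cdot p(X+h)\bigr)=\tr(L\Sigma).
\end{equation}
Finally, $\Lambda(x)\ge x_i$ for each $i$. So for any random index $I$ with law $w$, however it is coupled with $X$,
\begin{equation}\label{lower}
\ee X_I\le S(w,\Sigma).
\end{equation}

\begin{lmm}\label{concave}
For each $w$, the function $\Sigma\mapsto S(w,\Sigma)$ is concave on the positive definite matrices.
\end{lmm}

\noindent{\sc Proof.} Fix $\Sigma$ and a symmetric $K$, and let $h$ be the minimizer at $\Sigma$. By \eqref{third} and \eqref{fourth},
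\[
\mathcal{D}^2\Lambda=\bigl(\ell+\tfrac12q_K\bigr)^TC\bigl(\ell+\tfrac12q_K\bigr)-\tfrac12|K|_C^2.
\]
Apply Lemma \ref{horm} to $X+h$, and choose $\ell_i=b_i-K_{ii}/2$. Since
\[
(q_K)_i=K_{ii}-2(Kp)_i+p^TKp,
\]
the vector $\ell+\frac12q_K$ differs from $b-Kp$ by a multiple of $(1,\ldots,1)$. Thus $\ee\,\mathcal{D}^2\Lambda(X+h)\le0$.

Using $h+t\ell$ as a competitor in the definition of $S(w,\Sigma+tK)$, we get a smooth function of $t$ that touches $S(w,\Sigma+tK)$ from above at $t=0$. Its second derivative there is $\ee\,\mathcal{D}^2\Lambda(X+h)$. Hence the second derivative of $S(w,\Sigma+tK)$ at $0$ is nonpositive. \hfill$\Box$

\begin{lmm}\label{moment}
Let $G$ have law $\gamma_N$, and let $I$ be any random index with law $w$ on the same probability space. Let $Z$ be the $n\times N$ matrix with rows $\ee(G\,1_{\{I=i\}})$. Then for every positive definite $\Sigma$,
\[
\tr\bigl(Z^TL(w,\Sigma)^{-1}Z\bigr)\le S(w,\Sigma)+\log n.
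\]
\end{lmm}

\noindent{\sc Proof.} The columns of $Z$ lie in $H$, since $\ee G=0$. Call the left side $\theta$. Let $G'$ have law $\gamma_n$ and be independent of $(G,I)$, and put
\[
X'=L^{-1}ZG+\sqrt\varepsilon\,G'.
\]
If $\Sigma'$ is the covariance of $X'$, then $\ee X'_I=\theta$ and $\tr(L\Sigma')=\theta+\varepsilon\tr L$. By \eqref{lower}, Lemma \ref{concave} and \eqref{deriv},
\[
\theta\le S(w,\Sigma')\le S(w,\Sigma)+\tfrac12\bigl(\theta+\varepsilon\tr L-\tr(L\Sigma)\bigr).
\]
Letting $\varepsilon\to0$, we get $\theta\le2S(w,\Sigma)-\tr(L\Sigma)$. Now apply \eqref{upper}. \hfill$\Box$

\medskip
The next lemma is the only place where the curvature of $M$ is used.

\begin{lmm}\label{bismut}
Fix $t>0$ and $x\in M$, and start the diffusion at $x$. Then $\zeta_t$ can be coupled with a standard gaussian vector $G$ in $T_xM$ so that, for all bounded measurable $g$,
\[
\nabla P_tg(x)=\frac{\ee(g(\zeta_t)\,G)}{\sqrt{e^{2t}-1}}.
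\]
\end{lmm}

\noindent{\sc Proof.} In Gauss space, write $\zeta_t=e^{-t}x+\sqrt{1-e^{-2t}}\,G$ and differentiate the transition density.

On a compact manifold we use the Bismut formula \cite{el, thalmaier}, which says the following. Let $B$ be the standard Brownian motion in $T_xM$ that drives $\zeta$. Let $Q_s$ be the damped parallel transport along $\zeta$, pulled back to $T_xM$. It is adapted, and the curvature assumption gives $\|Q_s\|\le e^{-s}$. Then for any continuous function $a$ with $\int_0^ta(s)\,ds=1$,
\[
\nabla P_tg(x)=\frac1{\sqrt2}\,\ee\Bigl(g(\zeta_t)\int_0^ta(s)Q_s^T\,dB_s\Bigr).
\]
Choose $a(s)=2e^{2s}/(e^{2t}-1)$. This gives the required identity with $G$ replaced by
\[
\eta=\sqrt{\frac{2}{e^{2t}-1}}\int_0^te^{2s}Q_s^T\,dB_s.
\]
The quadratic variation matrix $[\eta]$ of this integral is at most $\id$. Let $G=\eta+(\id-[\eta])^{1/2}G'$, where $G'$ is an independent standard gaussian vector. Then $\ee(g(\zeta_t)G)=\ee(g(\zeta_t)\eta)$. Also, for every vector $y$, the exponential martingale gives
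\[
\ee e^{iy\cdot G}=e^{-|y|^2/2}\,\ee e^{iy\cdot\eta+y^T[\eta]y/2}=e^{-|y|^2/2},
\]
so $G$ is standard gaussian. \hfill$\Box$

\medskip
We need three elementary properties of $\mf$. Write $\mf(U)$ for its value at the law of $U$. First, $\mf$ is positively homogeneous and invariant under translations. Second, gluing couplings shows that
\begin{equation}\label{lip}
|\mf(U)-\mf(U')|\le\sqrt{k}\,(\ee|U-U'|^2)^{1/2}.
\end{equation}
Third, let $K=\sum_as_ay_az_a^T$ be the singular value decomposition of a $k\times N$ matrix, and let $G'$ have law $\gamma_N$. Under any coupling, $\ee[(y_a\cdot G)(z_a\cdot G')]\le1$, and therefore
\begin{equation}\label{linear}
\mf(KG')\le\|K\|_*.
\end{equation}

\medskip
\noindent{\sc Proof of Theorem \ref{mono}.} Suppose first that $f$ takes finitely many values $v_1,\ldots,v_n$, on measurable sets $\Omega_1,\ldots,\Omega_n$. We may assume that $n\ge2$. For a probability vector $w$, write
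\[
F(w)=\mf\Bigl(\sum_iw_i\delta_{v_i}\Bigr).
\]
By \eqref{lip}, $F$ is continuous on the closed simplex.

Fix $\beta>0$, and let $X_i=\beta v_i\cdot G+G_i'$, where $G\sim\gamma_k$ and $G'\sim\gamma_n$ are independent. Let $\Sigma$ be the covariance of $X$, and abbreviate $S(w,\Sigma)$ and $L(w,\Sigma)$ to $S(w)$ and $L(w)$. For all $w$ with positive entries,
\begin{equation}\label{sand}
\beta F(w)\le S(w)\le\beta F(w)+\ee\max_iG_i'+\log n.
\end{equation}
The left inequality follows from \eqref{lower}, with $(G,I)$ independent of $G'$. For the right one, draw $I$ from $p(X+h)$ given $(G,G')$. Then $I$ has law $w$ and $\ee X_I=\ee(X\cdot p(X+h))$, so \eqref{upper} applies.

Fix $\varepsilon\in(0,1)$. Let $u_0$ be the map with coordinates $(1-\varepsilon)1_{\Omega_i}+\varepsilon/n$, and let $u_t=P_tu_0$. For $t>0$, the map $u_t$ is smooth with bounded derivatives, and takes values in a fixed compact subset of the open simplex. Define
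\[
\Psi(t)=\int\bigl(S(u_t)+\log n\bigr)\,d\pi.
\]
Integration by parts and \eqref{deriv} give
\[
\Psi'(t)=\int\nabla S(u_t)\cdot\ml u_t\,d\pi=\int\tr\bigl((\nabla u_t)^TL(u_t)^{-1}\nabla u_t\bigr)\,d\pi.
\]
Fix $x$, take $(\zeta_t,G)$ from Lemma \ref{bismut}, and given this pair, draw $I$ from $u_0(\zeta_t)$. Then $I$ has law $u_t(x)$, and the matrix $Z$ of Lemma \ref{moment} is $\sqrt{e^{2t}-1}\,\nabla u_t(x)$. That lemma yields
\[
\Psi'(t)\le\frac{\Psi(t)}{e^{2t}-1}.
\]
The logarithmic derivative of $\sqrt{1-e^{-2t}}$ is $1/(e^{2t}-1)$, so $\Psi(t)/\sqrt{1-e^{-2t}}$ is nonincreasing. Divide by $\beta$, let $\beta\to\infty$ using \eqref{sand}, and then let $\varepsilon\to0$. This shows that $R_f$ is nonincreasing. Since $P_t1_{\Omega_i}\to\pi(\Omega_i)$ in $L^2(\pi)$ as $t\to\infty$, the limit of $R_f$ is $\mf(\nu)$.

For any two maps $f,g\in L^2(\pi;\rr^k)$, inequality \eqref{lip} and the invariance of $\pi$ give
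\begin{equation}\label{cont}
|R_f(t)-R_g(t)|\le\sqrt{\frac{k}{1-e^{-2t}}}\ \|f-g\|_{L^2(\pi)}.
\end{equation}
Both assertions therefore extend from maps with finitely many values to all of $L^2$. \hfill$\Box$

\medskip
\noindent{\sc Proof of Theorem \ref{main}.} We will show that for every $t>0$,
\begin{equation}\label{chain}
\mf(\nu)\le R_f(t)\le\tv(f).
\end{equation}
The first inequality is contained in Theorem \ref{mono}. For the second, suppose first that $f$ is smooth with compact support. Let $\tau_s$ denote parallel transport along the diffusion started at $x$, and let $B$ be the driving Brownian motion. By It\^o's formula,
\[
f(\zeta_t)-f(x)=\sqrt2\int_0^t\nabla f(\zeta_s)\tau_s\,dB_s+\int_0^t\ml f(\zeta_s)\,ds.
\]
Both integrands are bounded and continuous in $s$. So as $t\to0$,
\[
\frac{f(\zeta_t)-f(x)}{\sqrt{2t}}-\nabla f(x)\frac{B_t}{\sqrt t}
\]
tends to zero in $L^2$ for each $x$, and its $L^2$ norm is bounded uniformly in $x$. By \eqref{lip}, \eqref{linear} and dominated convergence,
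\[
\limsup_{t\to0}R_f(t)\le\int\|\nabla f\|_*\,d\pi.
\]
As $R_f$ is nonincreasing, \eqref{chain} follows.

For general $f$, by \eqref{cont} it is enough to find smooth compactly supported $f_j\to f$ in $L^2(\pi)$ with $\limsup_j\tv(f_j)\le\tv(f)$. If $0\le\chi\le1$ is a smooth cutoff function, then $\tv(\chi f)\le\tv(f)+\int|f||\nabla\chi|\,d\pi$. So we may assume that $f$ has compact support. Cover the support by finitely many charts that distort lengths by a factor of at most $1+\varepsilon$. Take smooth functions $\chi_a\ge0$, compactly supported in these charts, whose sum is $1$ near the support of $f$. Let $f_{a,r}$ be the mollification of $f$ at scale $r$ in the $a$th chart, and let $f_r=\sum_a\chi_af_{a,r}$. Then $f_r\to f$ in $L^2(\pi)$ as $r\to0$, and
\[
\nabla f_r=\sum_a\chi_a\nabla f_{a,r}+\sum_a(f_{a,r}-f)\otimes\nabla\chi_a.
\]
The second sum tends to zero in $L^1(\pi)$. In each chart, $\nabla f_{a,r}$ is the mollification of $Df$. By convexity, its Euclidean trace norm is at most the mollification of the variation of $Df$ in that norm. Hence $\limsup_{r\to0}\tv(f_r)\le(1+\varepsilon)^2\,\tv(f)$. Since $\varepsilon$ is arbitrary, this proves \eqref{chain}.

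Finally, let $f\in L^2(\gamma_k;\rr^k)$ be the gradient of a convex function. Then $Df$ is a measure with values in the positive semidefinite matrices, so its variation in the trace norm is the measure $\mathrm{div}f$. For any cutoff function $\chi$,
\[
\int\chi\,\varphi_k\,d(\mathrm{div}f)=\int\bigl(\chi\,x\cdot f-\nabla\chi\cdot f\bigr)\,d\gamma_k.
\]
Letting $\chi$ increase to $1$ with $\sup|\nabla\chi|\to0$, we get $\tv(f)=\ee(G\cdot f(G))\le\mf(\nu)$. Combined with \eqref{chain}, this gives
\begin{equation}\label{equal}
\tv(f)=\ee(G\cdot f(G))=\mf(\nu),
\end{equation}
which completes the proof. \hfill$\Box$

\medskip
\noindent{\sc Proof of Theorem \ref{bubble}.} Keep the notation $F(w)$, and let
\[
\Phi(h)=\ee\max_i(h_i+v_i\cdot G).
\]
As the $v_i$ are distinct, ties have probability zero. So $\Phi$ is differentiable, with $\partial_i\Phi(h)=\gamma_k(\Omega_i^{v,h})$. The convex function $\Phi(h)-\mu\cdot h$ tends to infinity on $H$, and its minimizers are exactly the vectors $m$ allowed in the theorem. In particular, such vectors exist.

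Given a partition $\Omega$, let $f=\sum_iv_i1_{\Omega_i}$. The structure theorem for partitions of finite perimeter \cite[Section 4.4]{afp} states that
\[
Df=\sum_{i<j}(v_j-v_i)\otimes n_{ij}\ \mathcal{H}^{N-1}\big|_{\partial^*\Omega_i\cap\partial^*\Omega_j},
\]
where $n_{ij}$ is the unit normal pointing from $\Omega_i$ to $\Omega_j$, and the interfaces are disjoint up to null sets. Thus $\tv(f)=\sum_{i<j}d_{ij}A_{ij}(\Omega)$, and by Theorem \ref{main} this is at least $F(\mu)$. For $\Omega=\Omega^{v,m}$, the map $f$ is the gradient of $\max_i(m_i+v_i\cdot x)$. Writing $A_{ij}=A_{ij}(\Omega^{v,m})$, we get from \eqref{equal} that
\begin{equation}\label{model}
\sum_{i<j}d_{ij}A_{ij}=F(\mu)=\ee(G\cdot f(G))=\Phi(m)-\mu\cdot m.
\end{equation}
This proves \eqref{iso}.

Suppose now that the $v_i$ are affinely independent. If $v'$ has the same mutual distances as $v$, then the differences of the variables $m_i+v_i'\cdot x$ under $\gamma_N$ have the same joint law as those of the $X_i$. So the cell measures and the expected maximum are the same, and $\Omega^{v',m}$ gives equality by \eqref{model}.

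For the converse, note that the projection of $(v_i\cdot G)_{i\le n}$ on $H$ is nondegenerate, so $\Phi$ is smooth. Also, every $A_{ij}$ is positive. Raising $m_j$ moves the facet between cells $i$ and $j$ at speed $1/d_{ij}$, so $\partial_{ij}\Phi(m)=-A_{ij}/d_{ij}$ for $i\ne j$. The rows of the Hessian sum to zero, and hence
\[
L_0:=\nabla^2\Phi(m)=\sum_{i<j}\frac{A_{ij}}{d_{ij}}(e_i-e_j)(e_i-e_j)^T.
\]
This matrix is positive definite on $H$. By \eqref{model}, $F(w)=\min_h\{\Phi(h)-w\cdot h\}$ on the open simplex. So $F$ is smooth near $\mu$, with Hessian $-L_0^{-1}$ at $\mu$. Being bounded, $F$ differs from its second order Taylor polynomial at $\mu$ by $O(|w-\mu|^3)$ on the whole simplex.

Let $\Omega$ give equality in \eqref{iso}. Let $Z$ be the matrix with rows $z_i=\int_{\Omega_i}x\,d\gamma_N$, and put $\theta=\tr(Z^TL_0^{-1}Z)$. Let $u_t$ have coordinates $P_t1_{\Omega_i}$, and let $\rho=e^{-t}\to0$. The map $u_t$ has mean $\mu$, and its Hermite expansion gives $u_t(x)=\mu+\rho Zx+O(\rho^2)$ in $L^2(\gamma_N)$. By Lemma \ref{bismut} its Lipschitz constant is $O(\rho)$, so $u_t-\mu=O(\rho)$ in $L^3(\gamma_N)$. Therefore
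\[
\int F(u_t)\,d\gamma_N=F(\mu)-\tfrac12\rho^2\theta+O(\rho^3).
\]
By \eqref{chain}, the left side is at most $\sqrt{1-\rho^2}\,F(\mu)$. It follows that $\theta\ge F(\mu)$.

Let $v_1',\ldots,v_n'\in\rr^N$ be the rows of $L_0^{-1}Z$, and let $d_{ij}'=|v_i'-v_j'|$. Then
\[
\theta=\sum_i\int_{\Omega_i}v_i'\cdot x\,d\gamma_N=\sum_{i<j}\frac{A_{ij}}{d_{ij}}(d_{ij}')^2.
\]
Use the definition of $\mf$, and then apply Theorem \ref{main} to the map that equals $v_i'$ on $\Omega_i^{v,m}$. This gives
\begin{align*}
\theta\le\mf\Bigl(\sum_i\mu_i\delta_{v_i'}\Bigr)&\le\sum_{i<j}d_{ij}'A_{ij}\\
&\le\frac12\sum_{i<j}\Bigl(d_{ij}+\frac{(d_{ij}')^2}{d_{ij}}\Bigr)A_{ij}=\frac{F(\mu)+\theta}2\le\theta.
\end{align*}
So equality holds throughout, which forces $d_{ij}'=d_{ij}$ for all $i,j$ and $\theta=F(\mu)$. Consequently,
\[
\sum_i\int_{\Omega_i}(m_i+v_i'\cdot x)\,d\gamma_N=\mu\cdot m+F(\mu)=\int\max_i(m_i+v_i'\cdot x)\,d\gamma_N.
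\]
Thus the maximum is attained at the index $i$ almost everywhere on $\Omega_i$. In other words, $\Omega=\Omega^{v',m}$ up to null sets. \hfill$\Box$

\medskip
\noindent{\sc Proof of Corollary \ref{comp}.} Discard the indices with $\mu_i=0$, and set the corresponding $A_{ij}$ equal to zero. Almost surely, this does not change the maximum of $X$, or that of $X'$ in part (b), and it can only decrease the maximum of $Y$.

Write $Y_i=\ee Y_i+v_i\cdot G$. Take the power partition generated by the $v_i$ with cell measures $\mu$. Let $A_{ij}$ be its interface areas, and let $I$ be the index of the cell that contains $G$. By \eqref{model},
\[
\sum_{i<j}d^Y_{ij}A_{ij}=\ee(v_I\cdot G)\le\ee\max_iY_i-\sum_i\mu_i\,\ee Y_i.
\]
The same partition is a competitor in Theorem \ref{bubble} for the vector $X$, so
\[
\ee\max_iX_i-\sum_i\mu_i\,\ee X_i\le\sum_{i<j}d^X_{ij}A_{ij}.
\]
These two inequalities give (a). In (b), the second inequality holds for both $X$ and $X'$. Adding the two bounds and using the first inequality finishes the proof. \hfill$\Box$

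\end{document}
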